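# Error amplification by Lagrangian cuts in multistage stochastic mixed-integer programming with binary states

Claude

*Autonomous unpublished manuscript*

## Abstract

In nested Benders decomposition, each Lagrangian cut is computed from the cuts of the next stage and inherits their error. We ask how much of this error a cut selection rule passes on. For the state space $\{0,1\}^d$, $d\ge2$, we define the amplification factor of a rule as the worst-case ratio by which it enlarges the error in an approximation of an affine function.

We consider deterministic rules that see only the approximate value functions and the incumbents. With one cut per node, the smallest possible factor is exactly $2-1/d$. It is $2$ for facet-defining cuts and $d$ for tight cuts, and deep cuts have no finite factor in any norm. For nearly affine value functions, the three finite values are the optimal worst-case rates at which the error of the first lower bound grows per stage. A factor bounded away from $2$ requires exponentially many cuts in $d$. Finally, on a simple storage model with a binary expanded level, the first-iteration error of tight cuts grows at a rate of at least $(1+o(1))\,d/\ln d$ per stage, until it is of the order of the initial gap.

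## 1 Introduction

This paper is concerned with the stability of cut selection in multistage stochastic mixed-integer linear programs (MS-MILPs) with binary states. We determine how strongly different types of Lagrangian cuts magnify an approximation error when they carry it to the preceding stage.

### 1.1 Motivation and Prior Work

Nested Benders decomposition (NBD) and stochastic dual dynamic integer programming (SDDiP) [17] approximate value functions from below by Lagrangian cuts. At a binary state, many such cuts are available. Füllner, Sun and Rebennack [6] select among them by normalizing the Lagrangian dual. Building on [3, 4, 9, 12], they obtain deep cuts from norm constraints, and facet-defining or Pareto-optimal cuts from linear normalization (LN). Bansal and Küçükyavuz [1] extend this approach to mixed-integer states and obtain cuts that are both tight and Pareto-optimal.

All these criteria compare a cut with the function from which it is generated. With more than two stages, that function is itself built from cuts, and the criteria do not say what becomes of its error. The lot-sizing experiments in [6, Tables 3 and 4] suggest that this matters. When the horizon increases from 4 to 16 stages, the lower bound from LN cuts aimed at the midpoint of the state space rises from 1502 to 6911. The bound from classical tight cuts (multi-cut variant) goes from 703 to 652. This leads to our question:

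*How much of the error in the cuts of one stage does a selection rule pass on to the preceding stage, and which rule passes on the least?*

The available complexity theory does not answer it. For $T$ stages and $d$ binary state variables, the iteration bounds in [11, 16] are linear in $T$ and in the number $2^d$ of states. They do not distinguish between different tight cuts. They also say little about the two 16-stage runs above, which have $d=30$ and fewer than 20 iterations.

The closest earlier work is in approximate dynamic programming. Fitting value functions stage by stage is known to be potentially unstable [7, 14]. Exponential query lower bounds are known for planning with nearly or exactly linear value functions [5, 15]. Our instances borrow two ideas from that literature: hidden indices, and costs that shrink geometrically over the stages. Our factor is a one-sided analogue of the Lebesgue constant in approximation theory, and the triangle inequality gives the bound $2$ for a best uniform approximation from below. To our knowledge, neither the optimal factor nor the factors of the established cut selection criteria have been determined.

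### 1.2 Contribution

Throughout, the state space is $\{0,1\}^d$ with $d\ge2$. Selection rules are deterministic and see only approximate value functions and incumbents.

(1) We introduce the amplification factor. Cuts with factor $\kappa$ yield a lower bound with error at most $\sum_n p_n\kappa^{t(n)-1}\delta_n$. Here $p_n$ and $t(n)$ are the probability and stage of node $n$, and $\delta_n$ measures how far its value function is from being affine.

(2) We determine the factors in Table 1. For cuts supporting the convex envelope at a given interior point, we determine the worst-case factor up to an additive one.

(3) We show that $2-1/d$, $2$ and $d$ are the optimal worst-case growth rates in $T$ of the first-iteration error, for arbitrary, facet-defining and tight cuts respectively. This holds for one cut per node, over instances with $\sum_np_n\delta_n\le1$.

(4) We show that additional cuts help very slowly. For $3/\sqrt d\le\alpha\le1/30$, the factor $2-\alpha$ requires $\exp(\Omega(\alpha^2d))$ cuts in the worst case, and $\exp(O(\alpha^2d\ln(1/\alpha)))$ suffice. The corresponding error growth in NBD persists if the cuts are spread over many iterations.

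(5) We show that the binary expansion of one storage level makes all tight cuts unstable in the first iteration, both for alternating unit inflows and for random level trajectories.

**Table 1:** Amplification factor of one cut, in the worst case over functions and incumbents.

| Type of cut | Factor | Result |
|---|---|---|
| Deep, for any norm | $\infty$ | Lemma 3.4 |
| Tight, worst choice | $\infty$ | Lemma 3.4 |
| Pareto-optimal, worst choice | $d$ | Lemma 3.4, Theorem 3.5 |
| Tight, best choice | $d$ | Theorem 3.8 |
| Facet-defining, best choice | $2$ | Theorem 3.8 |
| Arbitrary, best choice | $2-1/d$ | Theorem 3.8 |

### 1.3 Structure

Sect. 2 fixes the setting. In Sect. 3 we analyze the amplification at a single node, and in Sect. 4 we show that it compounds in NBD. Sect. 5 treats the storage model, and Sect. 6 concludes. Longer technical proofs are given in Appendix A.

## 2 Problem Formulation

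We consider an MS-MILP on a finite scenario tree with $T$ stages and optimal value $v^*$. Node $n$ has stage $t(n)$, probability $p_n$ and children $\mathcal C(n)$, with $p_{nm}:=p_m/p_n$. The root has stage 1, and $\overline{\mathcal N}$ is the set of all other nodes. The value functions are

$$
Q_n(z)=\min_{x,y}\Big\{f_n(x,y)+\sum_{m\in\mathcal C(n)}p_{nm}Q_m(x)\ :\ (x,y)\in\mathcal F_n(z)\Big\},\tag{1}
$$

where $z$ and $x$ are the incoming and outgoing states, and $y$ collects the local variables.

**Assumption 1.** *All states and their local copies are restricted to $X:=\{0,1\}^d$, with $d\ge2$. Every $Q_n$, $n\in\overline{\mathcal N}$, is finite on $X$, and $v^*$ is finite.*

In the notation of [6], this means $Z_{a(n)}=X_{a(n)}=X$. Inequalities between functions are understood on $X$. We write $|x|:=\sum_jx_j$, denote the unit vectors by $e_j$, and denote the all-ones vector by $\mathbf 1$.

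NBD maintains approximations $\psi_n\le Q_n$, each the maximum of a valid initial bound and the cuts generated so far. Replacing $Q_m$ by $\psi_m$ in (1) defines the *approximate value function* $\underline Q_n$. The forward pass solves the approximate subproblems with deterministic tie-breaking. It supplies each node $n\in\overline{\mathcal N}$ with an *incumbent* $(\bar x,\bar\theta)$, where $\bar\theta=\psi_n(\bar x)$.

The backward pass visits every node $n\in\overline{\mathcal N}$, whether or not its incumbent is violated. It generates cuts for $q:=\underline Q_n$, using the updated approximations of the children. We denote by $\underline v$ the optimal value of the approximate root problem after this pass.

The Lagrangian cut with multiplier $\pi$ is the affine function $x\mapsto\min_{z\in X}\{q(z)-\pi^\top z\}+\pi^\top x$. We call any affine function $\ell\le q$ a *cut*, since it can be shifted upward to a Lagrangian cut. Let $\operatorname{co}q$ be the convex envelope of $q$ on $[0,1]^d$. A cut $\ell$ with slope $\pi$ is

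- *tight* if $\ell(\bar x)=q(\bar x)$;
- *supporting at $y\in[0,1]^d$* if $\ell(y)=\operatorname{co}q(y)$, and a *midpoint cut* if this holds for $y=\frac12\mathbf 1$;
- *facet-defining* if it defines a facet of $\operatorname{epi}(\operatorname{co}q)$;
- *Pareto-optimal* if there is no other cut $\ell'\ge\ell$;
- *deep* for a given norm if $\bar\theta<q(\bar x)$ and $\ell$ maximizes the depth $(\ell(\bar x)-\bar\theta)/\|(-\pi,1)\|$.

An *LN cut* is determined by an incumbent with $\bar\theta<q(\bar x)$ and a core point in $\operatorname{epi}(\operatorname{co}q)$. It supports this epigraph where the segment from the incumbent to the core point first meets it [6, Lemma 3.23 and Corollary 3.24].

**Definition 2.1.** *A rule is a deterministic procedure that returns a finite set of cuts whenever the backward pass visits a node. It may use all functions $q$ and incumbents encountered so far, at any node, but no other problem data. Its computing time is unrestricted. A one-cut rule always returns exactly one cut.*

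**Remark 2.2.** The definition covers every normalization whose norm or core point is computed from approximate value functions and incumbents. It excludes choices that use the LP relaxation of the subproblem, such as strengthened Benders cuts or the restricted dual of [4].

## 3 The Amplification Factor

### 3.1 Definition and an Error Bound

Suppose that the true value function is an affine function $\phi$ and that errors at later stages lower it by at most $w$. The rule sees the resulting function $q$, but knows neither $\phi$ nor $w$. We measure how far below $\phi$ its cuts can lie.

**Definition 3.1.** *A band for $q:X\to\mathbb R$ is a pair $(\phi,w)$ with $\phi$ affine and $\phi-w\le q\le\phi$. The smallest width $w$ of a band is denoted by $\delta(q)$. The amplification factor of a finite set $\mathcal L$ of cuts for $q$ is the smallest $\kappa\ge1$ such that*

$$
\max_{\ell\in\mathcal L}\ell\ \ge\ \phi-\kappa w\qquad\text{for every band }(\phi,w)\text{ for }q,
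$$

*and is $\infty$ if there is no such $\kappa$. The factor of a rule is the supremum over all its inputs.*

We set $\delta_n:=\delta(Q_n)$. This quantity depends only on the true value function, and it vanishes exactly if $Q_n$ is affine.

**Theorem 3.2.** *Suppose that in some backward pass every node in $\overline{\mathcal N}$ receives cuts with factor at most $\kappa$. Then, whatever other cuts are present,*

$$
v^*-\underline v\ \le\ \sum_{n\in\overline{\mathcal N}}p_n\,\kappa^{t(n)-1}\delta_n.\tag{2}
$$

*Proof.* After the pass, let $\varepsilon_n:=\max_X(Q_n-\psi_n)$ and $w_n:=\delta_n+\sum_{m\in\mathcal C(n)}p_{nm}\varepsilon_m$. By (1),
$$Q_n-\sum_{m\in\mathcal C(n)}p_{nm}\varepsilon_m\le\underline Q_n\le Q_n.$$
Hence, if $(\phi_n,\delta_n)$ is a band for $Q_n$, then $(\phi_n,w_n)$ is a band for $\underline Q_n$. It follows that $\psi_n\ge\phi_n-\kappa w_n\ge Q_n-\kappa w_n$, so $\varepsilon_n\le\kappa w_n$. At the root, $v^*-\underline v\le\sum_{t(m)=2}p_m\varepsilon_m$. Unrolling the recursion gives (2). □

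**Remark 3.3.** The function $\phi_n-w_n$ is itself a cut, and selecting it at every node would give (2) with $\kappa=1$. Exponential growth therefore comes from selecting cuts without knowing $\phi_n$.

### 3.2 Deep Cuts and Tight Cuts

We begin with the criteria that focus on the incumbent.

**Lemma 3.4.**

*(i) For every norm, there are a function $q$ and an incumbent for which every deep cut, and some tight cut, has factor $\infty$.*

*(ii) There are a function $q$ and an incumbent for which every tight cut has factor at least $d$.*

*(iii) Every one-cut rule that cuts off each incumbent with $\bar\theta<q(\bar x)$ has factor at least $d$.*

*Proof.* (i) Let $q(x)=M|x|$ with $M>0$, and let $(\bar x,\bar\theta)=(0,-1)$. Since $(q,0)$ is a band, $q$ is the only cut with a finite factor. Its depth $1/\|(-M\mathbf 1,1)\|$ tends to zero as $M\to\infty$. The zero function is a tight cut whose depth is positive and independent of $M$. Hence $q$ is not deep for large $M$.

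(ii), (iii) Let $q(x)=(1-|x|)^+$ and $\bar x=0$, and consider the band $\phi\equiv1$, $w=1$. Every cut has $\ell(e_j)\le0$, so
$$\ell(\mathbf 1)=\sum_j\ell(e_j)-(d-1)\ell(0)\le-(d-1)\ell(0).$$
Its factor is therefore at least $1+(d-1)\ell(0)$. For (ii) use $\ell(0)=1$. For (iii) use $\ell(0)>\bar\theta$ and let $\bar\theta\uparrow1$. □

### 3.3 Pareto-optimal Cuts and Linear Normalization

The factor of a supporting cut is controlled by a continuous knapsack problem. For $y\in(0,1)^d$, let $\mu_j(y):=\min\{y_j,1-y_j\}$ and

$$
K(y):=\max\Big\{\sum_ju_j\ :\ u\in[0,1]^d,\ \sum_j\mu_j(y)u_j\le1\Big\}.
$$

We have $2\le K(y)\le d$. If all $\mu_j(y)$ equal $\mu$, then $K(y)=\min\{d,1/\mu\}$. Thus $K=2$ at the midpoint, and $K=d$ near a vertex.

**Theorem 3.5.** *Let $y\in(0,1)^d$.*

*(i) Every Pareto-optimal cut has factor at most $d$.*

*(ii) Every cut supporting at $y$ has factor at most $K(y)$.*

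*(iii) For some $q$, the only cut supporting at $y$ has factor at least $K(y)-1$.*

*Proof.* Fix a band and subtract $\phi-w$ from $q$ and from the cut $\ell$, so that $0\le q\le w$. Let $\pi$ be the slope of $\ell$, and let $\ell$ attain its maximum $\ell^+\le w$ over $X$ at $x^+$. On $[0,1]^d$,

$$
\ell(x)=\ell^+-\sum_j|\pi_j|\,|x_j-x_j^+|.\tag{3}
$$

Call $x\in X$ a *contact state* if $\ell(x)=q(x)$. In both (i) and (ii), every coordinate takes both values among the contact states. In (i), we could otherwise add a small positive multiple of $x_j$ or $1-x_j$ to $\ell$. In (ii), the interior point $y$ is a convex combination of contact states.

Since $\ell\ge0$ at contact states, (3) gives $|\pi_j|\le\ell^+$ for all $j$. In (ii), $\ell(y)\ge0$ also gives $\sum_j\mu_j(y)|\pi_j|\le\ell^+$. Thus $\|\pi\|_1\le\kappa\ell^+$, with $\kappa=d$ in (i) and $\kappa=K(y)$ in (ii). Both claims follow from
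$$\min_X\ell=\ell^+-\|\pi\|_1\ge(1-\kappa)\ell^+\ge w-\kappa w.$$

For (iii), complement coordinates so that $y_j=\mu_j(y)$ for all $j$. Let $J$ be a largest set with $\sum_{j\in J}y_j<1$. The greedy solution of the knapsack problem shows that $K(y)\le|J|+1$.

Put $\ell(x):=1-\sum_{j\in J}x_j$ and $q:=\max\{\ell,0\}$. Every point near $y$ is a convex combination of states with $\sum_{j\in J}x_j\le1$, and these are contact states. So $\operatorname{co}q=\ell$ near $y$, and $\ell$ is the only cut supporting there. As $0\le q\le1$ and $\ell(\mathbf 1)=1-|J|$, its factor is at least $|J|$. □

An LN cut need not support at its core point. It does, however, nearly inherit the bound of the core point when the incumbent is strongly violated.

**Corollary 3.6.** *Let the core point $(\widehat x,\widehat\theta)$ be a convex combination of points $(x,q(x))$, $x\in X$, with $\widehat x\in(0,1)^d$. Let $\Delta:=q(\bar x)-\bar\theta>0$. Then every associated LN cut has factor at most $d$. If $\Delta>\delta(q)$, its factor is also at most*
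$$K(\widehat x)\,\frac{\Delta}{\Delta-\delta(q)}.$$

*Proof.* The cut supports the epigraph at $(y,\theta)=(1-\eta)(\bar x,\bar\theta)+\eta(\widehat x,\widehat\theta)$ for some $\eta\in(0,1]$. By concavity, $\mu_j(y)\ge\eta\mu_j(\widehat x)>0$. If $u$ is feasible for $K(y)$, then $\eta u$ is feasible for $K(\widehat x)$. So Theorem 3.5 bounds the factor by $\min\{d,K(\widehat x)/\eta\}$.

For a band $(\phi,\delta(q))$ we have $\widehat\theta\le\phi(\widehat x)$, $\bar\theta\le\phi(\bar x)-\Delta$ and $\theta\ge\phi(y)-\delta(q)$. Hence $(1-\eta)\Delta\le\delta(q)$. □

For the `Conv` heuristic of [6] with parameter $\frac12$, the second bound is $2\Delta/(\Delta-\delta(q))$.

### 3.4 Optimal Factors

Our remaining lower bounds for one cut come from the function $\operatorname{or}(x):=\max_jx_j$.

**Lemma 3.7.** *Every cut $\ell$ for $\operatorname{or}$ has $\ell(e_j)\le1/d$ for some $j$. Every facet-defining cut has $\ell(e_j)=0$ for some $j$.*

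*Proof.* The first claim follows from $\sum_j\ell(e_j)=(d-1)\ell(0)+\ell(\mathbf 1)\le1$.

For the second, every $y\in[0,1]^d$ is a convex combination of states that gives weight at least $1-\max_jy_j$ to the origin. Thus the convex envelope is $\max_jy_j$, and the facet-defining cuts are the coordinate functions. Since $d\ge2$, each of them vanishes at some $e_j$. □

We can now state the first main result.

**Theorem 3.8.** *The smallest amplification factor of a one-cut rule is*

*(i) $d$ among rules with tight cuts, attained by any tight Pareto-optimal cuts;*

*(ii) $2$ among rules with facet-defining cuts, attained by facet-defining midpoint cuts;*

*(iii) $2-1/d$ among all rules, attained by suitable Pareto-optimal cuts.*

*Proof.* Tight Pareto-optimal cuts exist: maximize $\ell(\frac12\mathbf 1)$ over the tight cuts, as in [12]. So (i) follows from Lemma 3.4 and Theorem 3.5.

The function $\operatorname{or}$ has the bands $(x_j+1,1)$, $j=1,\dots,d$, and $x_j+1$ equals $2$ at $e_j$. Lemma 3.7 therefore gives the lower bounds in (ii) and (iii). Theorem 3.5 gives the upper bound in (ii).

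It remains to construct a cut with factor at most $\kappa:=2-1/d$ for an arbitrary $q$. We combine Helly's theorem with averaging, as in the classical bounds for Jung and expansion constants [8]. Define
$$U(x):=\sup\{\phi(x)-\kappa w:(\phi,w)\text{ is a band for }q\}.$$
Then $U\le q$, and we need an affine function with $U\le\ell\le q$.

Suppose that there is none. This system has $d+1$ unknowns, so by Helly's theorem it has an infeasible subsystem of at most $d+2$ inequalities. Farkas' lemma yields states $x^i$ $(i\in I)$ and $z^k$ $(k\in J)$ with $|I|+|J|\le d+2$, and positive weights with $\sum_i\lambda_i=\sum_k\nu_k=1$, such that
$$\sum_i\lambda_ix^i=\sum_k\nu_kz^k,\qquad\sum_i\lambda_iU(x^i)>\sum_k\nu_kq(z^k).$$
If $|J|=1$, then all $x^i$ equal the single vertex $z^k$, which contradicts $U\le q$. Hence $|I|\le d$. Choose bands $(\phi_i,w_i)$ with

$$
\sum_i\lambda_i\big(\phi_i(x^i)-\kappa w_i\big)>\sum_k\nu_kq(z^k).\tag{4}
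$$

For $j\ne i$ we have $\phi_i(x^j)\ge q(x^j)\ge\phi_j(x^j)-w_j$. Therefore, for every $i\in I$,

$$
\sum_k\nu_kq(z^k)\ \ge\ \sum_{j\in I}\lambda_j\phi_i(x^j)-w_i\ \ge\ \sum_{j\in I}\lambda_j\big(\phi_j(x^j)-w_j\big)-(1-\lambda_i)w_i.\tag{5}
$$

Let $\omega:=\min_i(1-\lambda_i)w_i$. If $|I|=1$, then $\omega=0$. Otherwise, Jensen's inequality gives
$$\sum_j\lambda_jw_j\ge\omega\sum_j\frac{\lambda_j}{1-\lambda_j}\ge\omega\,\frac{|I|}{|I|-1}.$$
In both cases $\omega\le(1-1/d)\sum_j\lambda_jw_j$. For the minimizing index $i$, (5) then contradicts (4).

Finally, a maximizer of $\ell(\frac12\mathbf 1)$ subject to $U\le\ell\le q$ is Pareto-optimal. □

The rule in (iii) uses all $2^d$ values of $q$, and we do not claim that it is efficient. A midpoint cut requires only one classical Lagrangian dual, with $\frac12\mathbf 1$ in place of $\bar x$. That dual is always bounded and needs no core point value $\widehat\theta$. It is the Lagrangian counterpart of the independent cuts of Papadakos [13].

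### 3.5 Several Cuts per Node

We next ask how many cuts are needed to get substantially below $2$. The lower bound uses many copies of the function $\operatorname{or}$.

**Lemma 3.9.** *Let $b\ge3$ be an integer with $r:=\lfloor(d-1)/b^2\rfloor\ge1$. There are a function $g:X\to\mathbb Q$ and a finite family of affine functions $\phi_\sigma$ and states $h_\sigma$ such that*
$$0\le g\le\phi_\sigma\le g+1,\qquad\phi_\sigma(0)=0,\qquad\phi_\sigma(h_\sigma)=2-2/b.$$
*Moreover, for any set of fewer than $(4/e)^r$ cuts for $g$, there is a $\sigma$ such that all of them are nonpositive at $h_\sigma$.*

The proof is in Appendix A.1.

**Theorem 3.10.**

*(i) In the setting of Lemma 3.9, every set of fewer than $(4/e)^r$ cuts for $g$ has factor at least $2-2/b$.*

*(ii) Let $0<\alpha\le1/30$ and $k:=\lceil800\alpha^2(d+1)\rceil$. Every function $q$ has a set of at most $\alpha^{-2k}$ cuts with factor at most $2-\alpha$.*

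Part (i) follows because each $(\phi_\sigma,1)$ is a band for $g$. Part (ii) is proved in Appendix A.2 using a theorem of Barvinok [2].

For $3/\sqrt d\le\alpha\le1/30$, take $b=\lfloor2/\alpha\rfloor+1$. The worst-case number of cuts needed for the factor $2-\alpha$ then lies between $\exp(c\alpha^2d)$ and $\exp(C\alpha^2d\ln(1/\alpha))$, for absolute constants $c,C>0$. We leave the logarithmic gap open.

## 4 Error Growth in NBD

Theorem 3.2 allows for the worst case to occur at every stage. We now show that this can happen in a run of NBD, even on a deterministic problem whose value functions are affine at all stages but the last.

### 4.1 A Family of Instances

Let $T\ge3$, with one node per stage and all initial bounds equal to zero. Take nonnegative functions $A_2,\dots,A_T$ on $X$, with $A_t(0)=0$ for $t\ge3$. For $2\le t<T$, take a function $G_t\ge A_t$ and sets $D_t,H_{t+1}\subseteq X$ with $H_{t+1}\ne\emptyset$. At such a stage, an incoming state $z$ has the following options:

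- *Exit.* Move to state $0$ at cost $A_t(z)$.
- *Detour.* If $z\notin D_t$, move to any $x\in H_{t+1}$ at cost $G_t(z)-A_{t+1}(x)$.

Stage $T$ costs $A_T(z)$. All data below are rational, so each stage can be written as an MILP.

**Lemma 4.1.** *We have $Q_t=A_t$ for $t\ge2$. For $2\le t<T$, let $\varepsilon_{t+1}:=\max_{H_{t+1}}(A_{t+1}-\psi_{t+1})$. Then*
$$
\underline Q_t(z)=\begin{cases}A_t(z),&z\in D_t,\\ \min\{A_t(z),\,G_t(z)-\varepsilon_{t+1}\},&z\notin D_t.\end{cases}
$$

*Proof.* If $Q_{t+1}=A_{t+1}$, the exit has total cost $A_t(z)$ and every detour has total cost $G_t(z)\ge A_t(z)$. This proves the first claim by backward induction. Since $0\le\psi_{t+1}\le A_{t+1}$, we have $\psi_{t+1}(0)=0$, and the formula follows. □

Once the error at stage $t+1$ is large enough, the rule sees the shape of $G_t$ instead of that of $A_t$.

### 4.2 Results for the First Iteration

**Theorem 4.2.** *Let $T\ge3$ and consider a one-cut rule. Set $\kappa:=2$ if all its cuts are facet-defining, and $\kappa:=2-1/d$ otherwise. There is a deterministic instance with $\delta_2=\dots=\delta_{T-1}=0$ and $\delta_T\le1$ for which $v^*-\underline v\ge\kappa^{T-2}$ after the first iteration.*

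*Proof.* Let $D_t=\emptyset$, $H_{t+1}=X$ and $c_t:=\kappa^{T-1-t}$. For indices $j_2,\dots,j_{T-1}$ to be chosen, set
$$
A_t(z)=c_t(z_{j_t}+|z|),\qquad G_t(z)=c_t(\operatorname{or}(z)+|z|),\qquad A_T(z)=|z_1-z_2|+2|z|.
$$
Then $A_t\le G_t\le A_t+c_t$ and $\delta_T\le1$. The root chooses any $x\in X$ at cost $-A_2(x)$. Thus $v^*=0$ and $\underline v=-\varepsilon_2$, where $\varepsilon_2:=\max_X(A_2-\psi_2)$.

Each $A_t$ has the unique maximizer $\mathbf 1$, and $G_t(\mathbf 1)=A_t(\mathbf 1)$. Hence all incumbents of the first forward pass equal $(\mathbf 1,0)$, whatever the indices are.

At stage $T$, the cut satisfies $\ell(e_1)+\ell(e_2)=\ell(0)+\ell(e_1+e_2)\le4$. Since $A_T(e_1)=A_T(e_2)=3$, we obtain $\varepsilon_T\ge1=c_{T-1}$.

Now suppose that $j_{t+1},\dots,j_{T-1}$ are fixed and $\varepsilon_{t+1}\ge c_t$. By Lemma 4.1, $\underline Q_t=G_t-\varepsilon_{t+1}$. Nothing the rule has seen depends on $j_2,\dots,j_t$, so neither does its cut. This cut has the form
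$$\ell_t(z)=c_t\big(\tilde\ell(z)+|z|\big)-\varepsilon_{t+1},$$
where $\tilde\ell$ is a cut for $\operatorname{or}$ that is facet-defining if $\ell_t$ is.

By Lemma 3.7 we can choose $j_t$ with $\tilde\ell(e_{j_t})\le2-\kappa$. Then $\psi_t(e_{j_t})\le(2-\kappa)c_t$, while $A_t(e_{j_t})=2c_t$. So $\varepsilon_t\ge\kappa c_t=c_{t-1}$. By induction, $\varepsilon_2\ge\kappa^{T-2}$. □

### 4.3 Results for Later Iterations

The same growth, at almost the same rate, can persist for exponentially many iterations.

**Theorem 4.3.** *Let $T\ge3$. The instances below are deterministic, have nonnegative stage costs and zero initial bounds, and satisfy $\delta_2=\dots=\delta_{T-1}=0$ and $\delta_T\le1$.*

*(i) There is an instance with $v^*=(d-1)d^{T-3}$ on which NBD with any tight cuts has $\underline v=0$ as long as each node has fewer than $2^{d-1}$ cuts.*

*(ii) Let $b$ and $r$ be as in Lemma 3.9. For every rule, there is an instance with $v^*=(2-2/b)^{T-3}$ on which $\underline v=0$ as long as each node has fewer than $(4/e)^r$ cuts.*

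The proof is in Appendix A.3.

### 4.4 Optimal Growth Rates

Combining the upper and lower bounds gives the second main result.

**Corollary 4.4.** *Consider one of the three classes of one-cut rules in Theorem 3.8, with optimal factor $\kappa\in\{d,\,2,\,2-1/d\}$. For each rule, take the supremum of $v^*-\underline v$ after the first iteration over all $T$-stage instances with $\sum_np_n\delta_n\le1$. Let $\Gamma_T$ be the infimum of this quantity over the class. Then, for $T\ge3$,*
$$\tfrac12\,\kappa^{T-2}\le\Gamma_T\le\kappa^{T-1}.$$
*In particular, $\Gamma_T^{1/T}\to\kappa$ as $T\to\infty$.*

*Proof.* The upper bound follows from Theorems 3.2 and 3.8. The lower bound follows from Theorem 4.3 (i) for tight cuts, and from Theorem 4.2 for the other two classes. □

## 5 Binary Expansion of a Storage Level

The instances in Sect. 4 are adversarial. For tight cuts, exponential growth already arises from a storage balance whose level is written in binary.

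We identify $x\in X$ with the level $\sum_j2^{j-1}x_j$. Fix levels $s_1,\dots,s_{T-1}$ and a rational number $V\ge1$, and consider the following model with zero initial bounds.

- The root keeps level $s_1$ at no cost, or selects any other level at cost 1.
- At stages $t=2,\dots,T-1$, the net inflow $\xi_t:=s_t-s_{t-1}$ changes level $s$ to $\min\{\max\{s+\xi_t,0\},\,2^d-1\}$. There are no decisions and no costs.
- Stage $T$ costs $V$ at level $s_{T-1}$ and $V-1$ at all other levels.

Then $v^*=V$, and all value functions take values in $\{V-1,V\}$. Let $\Lambda_d>1$ be the solution of

$$
\Big(\frac{\Lambda}{\Lambda-1}\Big)^{d-1}=\Lambda+1.\tag{6}
$$

It exists and is unique, because the left side decreases from $\infty$ to $1$ while the right side increases. As $d\to\infty$ we have $\Lambda_d\to\infty$, and taking logarithms gives $\Lambda_d\ln\Lambda_d\sim d$. Thus $\Lambda_d\sim d/\ln d$. Already $\Lambda_{10}>5$.

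**Theorem 5.1.** *Let $d\ge3$ and $T\ge3$, and consider the first iteration of NBD with one cut per node. Midpoint cuts give $v^*-\underline v=1$. Every choice of tight cuts satisfies the following.*

*(i) If the levels $s_t$ alternate between $2^{d-1}$ and $2^{d-1}-1$, then*
$$v^*-\underline v\ge\min\{V,\Lambda_d^{T-2}\}-1.$$

*(ii) If $d\ge10$ and the instance is generated by drawing the levels $s_t$ independently and uniformly, then*
$$v^*-\underline v\ge\min\{V,2^{(T-5)/3}\}-1$$
*with probability at least $1-2e^{-(T-2)/25}-T2^{1-d}$.*

The proof is in Appendix A.4. The cause of the growth is the carry in binary addition. Flipping one bit of the incoming level can flip several bits of the outgoing level, and a tight cut must then absorb all their coefficients into one.

## 6 Conclusion

The amplification factor separates the established criteria for Lagrangian cuts with binary states. Depth gives no finite factor, Pareto-optimality guarantees $d$, and tightness rules out anything smaller. Midpoint cuts achieve $2$, which is optimal among facet-defining cuts and within $1/d$ of the optimum among all cuts. Since Theorem 3.2 permits further cuts, a midpoint cut can accompany the tight cuts that are used for convergence.

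These are worst-case results, and the bound (2) is informative only when the value functions are close to affine relative to the horizon. We do not claim that they explain the experiments in [6] quantitatively.

It remains open whether the factor $2-1/d$ can be attained with polynomially many Lagrangian subproblems. Our lower bounds for general rules also leave room for methods that use the subproblem data to coordinate slopes across stages.

## A Proofs

### A.1 Proof of Lemma 3.9

*Proof.* Let $B:=rb$. Reserve one coordinate $z_0$ and $B$ disjoint blocks $(z_{k1},\dots,z_{kb})$, which is possible since $rb^2\le d-1$. Let $\beta(z)$ be the number of nonzero blocks. For $\sigma\in\{1,\dots,b\}^B$, define
$$
\phi_\sigma(z):=\frac1B\sum_kz_{k\sigma_k}+\Big(1-\frac2b\Big)z_0,\qquad
g(z):=\Big(\frac{\beta(z)}B+\Big(1-\frac2b\Big)z_0-1\Big)^+.
$$
Let $h_\sigma$ have ones exactly in $z_0$ and in the coordinates $z_{k\sigma_k}$. The displayed properties in the lemma follow from $0\le\sum_kz_{k\sigma_k}\le\beta(z)\le B$.

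Let $\ell\le g$ be affine. Set $z_0=1$ and all unused coordinates to zero, and write $\ell=\ell_0+\sum_{k,i}\pi_{ki}z_{ki}$. Put $W_k:=\sum_i\pi_{ki}^+$, and let $W$ be the sum of the $2r$ largest $W_k$. Since $g(z)=0$ whenever $\beta(z)\le2r$, we have $\ell_0+W\le0$.

Draw $\sigma$ uniformly. Let $Y_k:=\pi_{k\sigma_k}^+/W_k$, with $Y_k:=0$ if $W_k=0$. These variables are independent, lie in $[0,1]$ and have mean at most $1/b$. If $\sum_kY_k\le2r$, then
$$\ell(h_\sigma)\le\ell_0+\sum_kW_kY_k\le\ell_0+W\le0.$$
Using Markov's inequality and $2^u\le1+u$ on $[0,1]$, we obtain
$$
\mathbb P\big(\ell(h_\sigma)>0\big)\le4^{-r}\,\mathbb E\,2^{\sum_kY_k}\le4^{-r}(1+1/b)^{rb}\le(e/4)^r.
$$
A union bound over the cuts completes the proof. □

### A.2 Proof of Theorem 3.10 (ii)

We use the following result.

**Theorem A.1** (Barvinok [2, Theorem 1.1])**.** *Let $D$ and $k$ be positive integers, and let $\tau>1$ satisfy*
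$$\big(\tau-\sqrt{\tau^2-1}\big)^k+\big(\tau+\sqrt{\tau^2-1}\big)^k\ge6\binom{D+k}{k}^{1/2}.$$
*For every convex body $C=-C$ in $\mathbb R^D$, there is a polytope $P$ with at most $8\binom{D+k}{k}$ vertices such that $P\subseteq C\subseteq\tau P$.*

*Proof of Theorem 3.10 (ii).* Let $\delta:=\delta(q)$. If $\delta=0$, then $q$ itself is a cut with factor 1. Otherwise, choose an affine $\ell_0$ with $q-\delta\le\ell_0\le q$, and set
$$\bar w:=\frac{\delta}{1-\alpha},\qquad\mathcal A:=\{\ell\text{ affine}:q-\bar w\le\ell\le q\}.$$
As $\bar w>\delta$, the set $\mathcal A$ is a convex body in a space of dimension $D:=d+1$.

Let $\tau:=1/(2\alpha)$. Since $800\alpha^2D\le k\le D$,
$$\binom{D+k}{k}\le\Big(\frac{2eD}{k}\Big)^k\le(12\alpha)^{-2k},\qquad6\,(12\alpha)^{-k}\le\tau^k.$$
So Theorem A.1 applies to $C:=\mathcal A-\mathcal A$. Write the vertices of $P$ as $\ell_i-\ell_i'$ with $\ell_i,\ell_i'\in\mathcal A$. We select $\ell_0$ and all $\ell_i$, which are at most $1+8(12\alpha)^{-2k}\le\alpha^{-2k}$ cuts.

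Let $(\phi,w)$ be a band and $x\in X$. If $w\ge\bar w$, then $\delta\le(1-\alpha)w$, and
$$\ell_0(x)\ge\phi(x)-w-\delta\ge\phi(x)-(2-\alpha)w.$$

If $w<\bar w$, then $\phi-w\in\mathcal A$. Let $m^+$ and $m^-$ be the maximum and minimum of $\ell(x)$ over $\ell\in\mathcal A$. Then $m^+\ge\phi(x)-w$ and $m^+-m^-\le\bar w$. Since $C\subseteq\tau P$, some $i$ satisfies $\ell_i(x)-\ell_i'(x)\ge2\alpha(m^+-m^-)$. Hence
$$\ell_i(x)\ge m^+-(1-2\alpha)(m^+-m^-)\ge\phi(x)-w-(1-2\alpha)\bar w.$$
The claim follows from $(1-2\alpha)\bar w\le(1-\alpha)^2\bar w=(1-\alpha)\delta\le(1-\alpha)w$. □

### A.3 Proof of Theorem 4.3

*Proof.* Call a state even or odd according to the parity of $|x|$. We use Jeroslow's observation [10]: an affine function that is nonpositive on one parity class is positive on at most one state of the other. Indeed, take two distinct states of equal parity and exchange a coordinate in which they differ. This gives two states of the opposite parity with the same sum.

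**Common construction.** In Sect. 4.1, take $H_{t+1}=\{h_{t+1}\}$ and $G_t=g_t+c_t$ for $2\le t<T$, where
$$c_t=A_{t+1}(h_{t+1}),\qquad0\le g_t\le A_t\le g_t+c_t,\qquad g_t=A_t\text{ on }D_t.$$
Also set $g_T:=A_T$. A detour then costs $g_t(z)\ge0$. By Lemma 4.1,

$$
\psi_{t+1}(h_{t+1})=0\quad\Longrightarrow\quad\underline Q_t=g_t.\tag{7}
$$

The root chooses any even state at no cost. Let $A_2\equiv c_2$, let $D_2$ be the set of even states, and let $g_2$ equal $c_2$ on even states and $0$ on odd states. For $3\le t<T$, let $D_t=\{0\}$.

Then $v^*=c_2$. Every forward pass uses only exits, so all incumbents at stages $t\ge3$ equal $(0,0)$. If stage 2 has fewer than $2^{d-1}$ cuts and all are cuts for $g_2$, then $\psi_2$ vanishes at some even state, and $\underline v=0$.

**Part (i).** Let $h_t=\mathbf 1$, $c_t=(d-1)d^{T-1-t}$ and $A_T(z)=(|z|-1)^+$, so that $\delta_T\le1$. For $3\le t<T$, let
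$$A_t(z)=c_t|z|,\qquad g_t(z)=c_t(|z|-1)^+.$$
For $t\ge3$, a cut for $g_t$ that is tight at $0$ has $\ell(0)=0$ and $\ell(e_j)\le0$ for all $j$. It is therefore nonpositive on $X$. By (7) and induction over the generated cuts, $\psi_t\equiv0$ for all $t\ge3$ throughout the run. Hence $\underline Q_2=g_2$ throughout, which proves (i).

**Part (ii).** Let $c_t=(2-2/b)^{T-1-t}$. Let $A_T$ be the indicator function of the odd states, so that $\delta_T\le1$, and let $h_T$ be an odd state. For $3\le t<T$, use Lemma 3.9 to set
$$A_t=c_t\phi_{\sigma_t},\qquad g_t=c_tg,\qquad h_t=h_{\sigma_t}.$$
Neither the root problem nor the functions $g_2,\dots,g_T$ depend on $h_T$ or on the indices $\sigma_t$.

To choose these parameters, simulate the rule as follows. Always present $g_t$ at stage $t$. Present the incumbent $(0,0)$ for $t\ge3$, and obtain the incumbent for $t=2$ by solving the root problem. Record all cuts generated while every node has fewer than $(4/e)^r$ cuts.

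By Lemma 3.9, we can choose each $\sigma_t$ so that all recorded cuts of stage $t$ are nonpositive at $h_t$. Since $(4/e)^r\le2^{d-1}$, the parity observation allows the same for $h_T$.

On the resulting instance, (7) and induction over the generated cuts show that the actual run agrees with the simulation for all recorded cuts. In particular, stage 2 receives only cuts for $g_2$, so $\underline v=0$. □

### A.4 Proof of Theorem 5.1

*Proof.* A midpoint cut at stage $T$ has $\ell(\frac12\mathbf 1)\ge V-1$. It therefore equals $V-1$ on every antipodal pair of states that does not contain $s_{T-1}$. These pairs comprise $2^d-2>2^{d-1}$ states, so $\ell\equiv V-1$. By backward induction all midpoint cuts equal $V-1$, and $\underline v=V-1$.

Now consider tight cuts. The forward pass visits $s_1,\dots,s_{T-1}$. By backward induction, the cut at stage $t$ has value $V$ at its incumbent. It thus has the form
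$$\ell_t(x)=V-\sum_j\gamma_{tj}\,\big|x_j-(s_{t-1})_j\big|,$$
where $(s)_j$ denotes bit $j$ of level $s$. Validity gives $\gamma_{Tj}\ge1$.

For $2\le t<T$, flip bit $j$ of the incoming level $s_{t-1}$. The outgoing level becomes $s_t\pm2^{j-1}$, truncated to $[0,2^d-1]$, with a sign determined by $(s_{t-1})_j$. Let $I_t(j)$ be the set of bits in which it differs from $s_t$. Since $\psi_{t+1}=\max\{0,\ell_{t+1}\}$, validity gives
$$\gamma_{tj}\ge\min\Big\{V,\sum_{k\in I_t(j)}\gamma_{t+1,k}\Big\}.$$

Define $\Pi_T(j):=1$ and $\Pi_t(j):=\sum_{k\in I_t(j)}\Pi_{t+1}(k)$. By induction, $\gamma_{tj}\ge\min\{V,\Pi_t(j)\}$. The root can flip any bit of $s_1$ at cost 1, so

$$
v^*-\underline v\ge\min\Big\{V,\max_j\Pi_2(j)\Big\}-1.\tag{8}
$$

**Part (i).** Let $s_{t-1}=2^{d-1}$ and $s_t=2^{d-1}-1$. Flipping bit $j<d$ leads to level $2^{d-1}+2^{j-1}-1$, and flipping bit $d$ leads to level $0$. Hence
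$$I_t(j)=\{j,\dots,d\}\quad(j<d),\qquad I_t(d)=\{1,\dots,d-1\}.$$
Complementing all bits shows that the reverse step has the same sets.

Put $\rho:=\Lambda_d/(\Lambda_d-1)$, $u_d:=1$ and $u_j:=\rho^{d-j}/\Lambda_d=\rho^{d-j}-\rho^{d-j-1}$ for $j<d$. Then
$$\sum_{k\ge j}u_k=\rho^{d-j}=\Lambda_du_j\quad(j<d),\qquad\sum_{k<d}u_k=\rho^{d-1}-1=\Lambda_du_d,$$
where the last equality is (6). By induction, $\Pi_t(j)\ge\Lambda_d^{T-t}u_j/\max_ku_k$. The claim follows from (8).

**Part (ii).** Let $L:=T-2$. The number $\Pi_2(1)$ counts the sequences $(j_2,\dots,j_T)$ with $j_2=1$ and $j_{t+1}\in I_t(j_t)$. Generate a random sequence by drawing $j_{t+1}$ uniformly from $I_t(j_t)$, setting $j_{t+1}=j_t$ if this set is empty. Call step $t$ *branching* if $|I_t(j_t)|\ge2$.

Condition on $s_1,\dots,s_{t-1}$ and $j_2,\dots,j_t$. Then the sign is fixed and $s_t$ is uniform. By symmetry, suppose that the sign is positive. With probability $\frac12$, bit $j_t$ of $s_t$ is one. In that case either a carry changes at least two bits, or the level is truncated to $2^d-1$. Truncation changes at least two bits for all but $d+1$ values of $s_t$. So the step is branching with conditional probability at least
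$$\tfrac12-(d+1)2^{-d}\ge0.48.$$

By the Azuma–Hoeffding inequality, fewer than $L/3$ steps are branching with probability at most
$$\exp\big(-2L(0.48-\tfrac13)^2\big)\le e^{-L/25}.$$
By Markov's inequality and a union bound, the levels therefore have the following two properties with probability at least $1-2e^{-L/25}-T2^{1-d}$:

- Given the levels, at least $L/3$ steps are branching with probability at least $\frac12$.
- No level equals $0$ or $2^d-1$, so all sets $I_t(j)$ are nonempty.

For such levels, each sequence with at least $L/3$ branching steps has conditional probability at most $2^{-L/3}$. Hence $\Pi_2(1)\ge2^{L/3-1}=2^{(T-5)/3}$, and (8) completes the proof. □
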